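# Typical orbits decide the stability of smooth two timescale stochastic approximation schemes with exciting noise and small slow steps

Claude

*Autonomous unpublished manuscript*

**Keywords:** Two-timescale stochastic approximation; Stability of iterates; Asymptotic phase; Absolute continuity; Reinforcement learning

## Abstract

We study unprojected two timescale stochastic approximation with controlled Markov noise, under Poisson equation and moment conditions. The mean fields are smooth and Lipschitz, and the faster ODE is uniformly exponentially stable. The faster steps are $n^{-\alpha}$ with $1/2<\alpha<1$. The slower steps are, for example, $1/(n\log n)$, or $c/n$ with $c$ small. No stability assumption is made on the slower ODE.

We prove that the slower iterate is asymptotic to a single orbit of that ODE. On the set of orbits excited by the noise, the random initial point of this orbit has a density, even if the noise takes finitely many values. Conversely, every set of excited orbits of positive Lebesgue measure is selected with positive probability from some initial time and state.

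Hence, if the unbounded orbits are excited, the scheme is almost surely stable from all initial times and states *if and only if* Lebesgue-almost every orbit is bounded. The bound on $c$ cannot be made independent of the system. We apply the results to an actor-critic algorithm with neither projection nor penalty.

## 1. Introduction

A two timescale scheme replaces an inner and an outer loop by two recursions that run side by side:

$$x_{n+1}=x_n+a_nH(x_n,y_n,W_{n+1}),\tag{1a}$$

$$y_{n+1}=y_n+b_nG(x_n,y_n,W_{n+1}).\tag{1b}$$

Here $x_n\in\mathbf R^{d_1}$, $y_n\in\mathbf R^{d_2}$, $W_n$ is the noise, and $b_n/a_n\to0$. Let $h,g$ be the mean fields of $H,G$. The faster iterate should stay near the solution $\lambda(y_n)$ of $h(\cdot,y_n)=0$. The slower iterate should then behave like the *reduced ODE*

$$\dot y=f(y),\qquad f(y)=g(\lambda(y),y).\tag{2}$$

The classical justification (Borkar, 1997) assumes *stability*, meaning that the iterates are almost surely bounded. Lakshminarayanan and Bhatnagar (2017) gave the first general sufficient conditions for stability. They require every solution of certain rescaled ODEs to be attracted to an equilibrium.

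Such conditions are far from necessary. Identify $\mathbf R^2$ with $\mathbf C$ and consider

$$x_{n+1}=x_n+a_n(y_n-x_n+W_{n+1}),\qquad y_{n+1}=y_n+b_n\frac{x_n^2}{\sqrt{1+|x_n|^2}},\tag{3}$$

where the $W_n$ are independent and uniform on $\{\pm1\pm i\}$. The rescaled slower ODE, $\dot y=y^2/|y|$, has the solution $e^t$. With the noise removed, (3) diverges from any point $x=y>0$. Yet we shall see that for small slower steps, (3) converges to zero almost surely from every starting point. What matters is that the escaping orbits fill a set of measure zero.

We show that this is a general law, for smooth systems with a uniformly exponentially stable faster ODE and slower steps below a small multiple of $1/n$. Among the orbits of (2) that the noise excites, the sets that the scheme avoids from all initial data are exactly the Lebesgue null sets (Theorem 9). Applied to the unbounded orbits, this is a necessary and sufficient stability criterion (Corollary 10).

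Section 2 reviews earlier work, and Section 3 lists the assumptions. Section 4 collects four lemmas. Section 5 proves the main results and shows that a restriction on the steps is needed. Section 6 treats an actor-critic algorithm, and Section 7 concludes.

## 2. Overview of the ODE method

**Convergence analysis:** The limit set of bounded iterates is internally chain transitive for the associated ODE (Benaïm, 1996, 1999). This leaves many candidates: in (3), every homoclinic loop of the reduced ODE is one.

With exciting noise, one can exclude linearly unstable equilibria (Pemantle, 1990; Brandière & Duflo, 1996) and certain normally hyperbolic sets (Benaïm, 1999, Section 9). Some degenerate sets of equilibria of gradient-like systems can also be excluded (Benaïm, 2016). Each of these results uses the local structure of the excluded set.

**Stability analysis:** Borkar and Meyn (2000) deduce stability from global asymptotic stability of the ODE obtained by rescaling at infinity. Lakshminarayanan and Bhatnagar (2017) rescale on both timescales, and Mahadevan, Chen, Liu, and Zhang (2026) extend this to Markov noise. Vidyasagar (2026) uses Lyapunov functions that make both ODEs globally exponentially stable. These criteria are sufficient conditions that also cover the noise-free recursion. None of them can therefore apply to (3).

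**Analysis by single orbits:** For bounded single timescale schemes with sufficiently small steps, the iterates are known to be asymptotic to one orbit (Hirsch, 1994; Benaïm & Hirsch, 1996; Benaïm, 1999, Section 8). Lemma 6 adapts that argument. Our main concern is the *law* of this orbit.

Given the history up to time $n$, we show that the initial point of the orbit is nearly Gaussian at scale about $n^{-1/2}$, with an error of strictly smaller order. Since this holds for every $n$, it forces a density.

Obtaining densities from approximations at all scales is an idea of Fournier and Printems (2010) and Debussche and Romito (2014). The linear substitution that eliminates the faster variable comes from central limit theorems at a stable equilibrium (Konda & Tsitsiklis, 2004; Mokkadem & Pelletier, 2006). We use it along arbitrary orbits, which may be chaotic or unbounded.

## 3. Assumptions and contributions

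Write $z=(x,y)$. Given the history $\mathcal F_n$, the variable $W_{n+1}$ has law $\Pi_{z_n}(W_n,\cdot)$, where $\Pi$ is a measurable family of Markov kernels. An *initial datum* is a deterministic triple $(n_0,z_{n_0},W_{n_0})$ from which (1) is run. We write $\|\cdot\|_p$ for the $L^p$ norm.

**A1** The map $F=(h,g)$ has a bounded and Lipschitz derivative.

**A2** There are vectors $U(z,w)$, matrices $\hat U(z,w)$ and positive semidefinite matrices $\Gamma(z)$ with the following properties. If $W'\sim\Pi_z(w,\cdot)$, then

$$M=(H,G)(z,W')-F(z)+U(z,W')-U(z,w)$$

has mean zero, satisfies $\|M\|_p\le K_p(1+|z|)$ for every $p<\infty$, and has covariance

$$\mathbf E MM^\top=\Gamma(z)+\hat U(z,w)-\mathbf E\hat U(z,W').$$

Uniformly in $w$, the three functions are bounded at $z=0$, $U$ is Lipschitz in $z$, and the increments of $\hat U$ and $\Gamma$ between $z$ and $z'$ are at most $K(1+|z|+|z'|)|z-z'|$.

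**A3** We have $a_n=n^{-\alpha}$ with $1/2<\alpha<1$. The ratio $b_n/a_n$ is nonincreasing, $b_n=n^{-1+o(1)}$, and $\sum b_n=\infty$.

**A4** There are a Lipschitz map $\lambda$ and constants $K\ge1$, $\kappa>0$ such that, for every $y$, the solutions of $\dot x=h(x,y)$ satisfy

$$|x(t)-\lambda(y)|\le Ke^{-\kappa t}|x(0)-\lambda(y)|.$$

Assumption A2 consists of Poisson equations for the mean and the covariance, in the manner of Benveniste, Métivier, and Priouret (1990). For independent noise one takes $U=\hat U=0$. The assumption also holds when $W_n$ is a fixed finite irreducible chain and $H,G$ are Lipschitz in $z$.

**D1** Let $\Phi_s$ be the flow of (2), and let $L$ be a Lipschitz constant of $f$. The two clocks are $t_n=\sum_{k<n}a_k$ and $s_n=\sum_{k<n}b_k$.

**D2** With all terms evaluated at $(\lambda(y),y)$, put

$$P(y)=-g_xh_x^{-1},\qquad Q(y)=[\,P(y)\ \ I\,],\qquad \Lambda(y)=Q\Gamma Q^\top.$$

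The inverse exists by Lemma 1. The matrix $\Lambda$ is the covariance felt by the slower iterate, including the part transmitted through the faster one.

**D3** Fix $\ell\ge\max(1,2L)$. For $R\ge1$, let $\mathcal E_R$ be the compact set of points $y$ with $|y|\le R$ such that

$$\int_s^{s+\tau}D\Phi_u(y)^{-1}\Lambda(\Phi_u(y))D\Phi_u(y)^{-\top}du\succeq R^{-1}\tau^\ell e^{-\ell s}I\tag{4}$$

for all $s\ge R$ and $0<\tau\le1$. A point is *excited* if it lies in some $\mathcal E_R$.

In particular, $y$ is excited if $\Lambda$ is eventually uniformly positive definite along its orbit. By increasing $\ell$, one also allows $\Lambda$ to decay exponentially along the orbit, as it may for Gibbs policies.

Our assumptions and those of Lakshminarayanan and Bhatnagar (2017) are not nested. We ask for more smoothness, more moments, a uniform rate in A4, and small slower steps. In exchange, we need no scaling limit, Lyapunov function or hyperbolicity for (2). The resulting criterion is necessary as well as sufficient, and the same theorem decides other questions about long-run behaviour.

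## 4. Results on ODEs and noise sums

In this section $C$ depends only on the constants in A1, A2 and A4, the dimensions, and the moment order $p\ge2$.

**Lemma 1.** *We have $|e^{th_x(\lambda(y),y)}|\le Ke^{-\kappa t}$ for $t\ge0$. The maps $Q$ and $Df$ are bounded and Lipschitz, and*

$$Q(y)DF(\lambda(y),y)=[\,0\ \ Df(y)\,].\tag{5}$$

*Moreover, $|(D\Phi_s)^{\pm1}|\le e^{L|s|}$, and $D\Phi_s$ has Lipschitz constant at most $Ce^{C|s|}$.*

**Proof.** Differentiating the faster flow at its equilibrium gives the first bound. Thus $|h_x^{-1}|\le K/\kappa$ there, so $Q$ is bounded and Lipschitz. The implicit function theorem gives $D\lambda=-h_x^{-1}h_y$. This yields (5) and the assertions on $Df$. The remaining bounds follow from the variational equation and Gronwall's inequality. ∎

**D4** Fix $T$ with $Ke^{-\kappa T}\le1/4$. Let $k^+$ be the first index $m$ with $t_m-t_k\ge T$. We call $[k,k^+]$ a *window*. Note that $t_{k^+}-t_k\le T+1$ and $k^+/k\to1$.

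The next lemma transfers exponential stability to perturbed recursions.

**Lemma 2.** *Let $\varphi$ be a possibly random vector field, with Lipschitz constant at most that of $h$, whose solutions satisfy $|u(t)|\le Ke^{-\kappa t}|u(0)|$. Suppose that*

$$\Big\|u_m-u_k-\sum_{i=k}^{m-1}a_i\varphi(u_i)\Big\|_p\le\epsilon\qquad(k\le m\le m'),$$

*where $m'\le k^+$. If $k$ is large, then $\|u_m\|_p\le2K\|u_k\|_p+C\epsilon$ for these $m$. If also $m'=k^+$, then*

$$\|u_{k^+}\|_p\le\tfrac12\|u_k\|_p+C\epsilon.$$

**Proof.** By the discrete Gronwall inequality, $u_m$ is within $C\epsilon$ in $L^p$ of the Euler sequence of $\varphi$ started at $u_k$. Since $\varphi(0)=0$, that sequence is within $Ca_k|u_k|$ of the exact solution. Take $k$ so large that $Ca_k\le1/4$. ∎

**D5** The total noise is

$$\xi_{k+1}=(H,G)(z_k,W_{k+1})-F(z_k)=M_{k+1}+U(z_k,W_k)-U(z_k,W_{k+1}).$$

**Lemma 3.** *Suppose $b_n\le a_n$. Let $B_k$, $n\le k<m$, be $\mathcal F_n$-measurable matrices with deterministic bounds $|B_k|\le\beta_k$ and $|B_{k+1}-B_k|\le\beta_k'$. Put $\omega=\max_{n\le k<m}\|1+|z_k|\|_p$. Then*

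$$\Big\|\sum B_kM_{k+1}\Big\|_p\le C\omega\Big(\sum\beta_k^2\Big)^{1/2},$$

$$\Big\|\sum B_k(\xi_{k+1}-M_{k+1})\Big\|_p\le C\omega\Big(\max\beta_k+\sum\beta_k'+\sum a_k\beta_k\Big).$$

**Proof.** The first bound follows from the inequalities of Burkholder and Minkowski. The second sum equals

$$B_nU(z_n,W_n)-B_{m-1}U(z_{m-1},W_m)+\sum_{k=n+1}^{m-1}\big[B_kU(z_k,W_k)-B_{k-1}U(z_{k-1},W_k)\big].$$

Now use the Lipschitz property of $U$ and the bound $\|z_k-z_{k-1}\|_p\le Ca_{k-1}\omega$. ∎

The last lemma is Lindeberg's method with a predictable covariance, a device found in Bolthausen (1982) and Röllin (2018). Throughout, $Z$ is an independent standard Gaussian vector, $\mathcal N$ denotes a Gaussian law, and $\|\cdot\|_{TV}$ is the total variation norm.

**Lemma 4.** *Let $S=\sum_{k=1}^m\zeta_k$ be a sum of martingale differences, with predictable covariance $\langle S\rangle$. For a deterministic $V\succeq0$ and $\sigma>0$,*

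$$\|\mathrm{Law}(S+\sigma Z)-\mathcal N(0,V+\sigma^2I)\|_{TV}\le C\sigma^{-2}\mathbf E|\langle S\rangle-V|+C\sigma^{-3}\sum\mathbf E|\zeta_k|^3.$$

*If $V$ is invertible, then $\|\mathcal N(0,V+\sigma^2I)-\mathcal N(0,V)\|_{TV}\le C\sigma^2|V^{-1}|$.*

**Proof.** For measurable $|\psi|\le1$, put $u(y,A)=\int\psi\,d\mathcal N(y,A)$. Then $|D_y^iu|\le C|A^{-1}|^{i/2}$ for $i\le3$, and $\partial_Au=\frac12D_y^2u$. This proves the second assertion.

Let $S_k$ be the partial sums, and put $A_k=V+\sigma^2I-\langle S\rangle_k$. These matrices are predictable and decreasing. Let $\tau$ be the last $k\le m$ with $A_k\succeq\sigma^2I/2$. The event $\{\tau\ge k\}$ is then predictable.

On that event, $u(S_{k-1},A_{k-1})$ is the mean of $u(S_{k-1}+\cdot,A_k)$ under a centred Gaussian law with the conditional covariance of $\zeta_k$. The first two moments match those of $\zeta_k$. By Jensen's inequality, the Gaussian third absolute moment is at most a constant times that of $\zeta_k$. Taylor's formula therefore gives

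$$|\mathbf Eu(S_\tau,A_\tau)-u(0,A_0)|\le C\sigma^{-3}\sum\mathbf E|\zeta_k|^3.$$

If $|\langle S\rangle-V|\le\sigma^2/2$, then $\tau=m$ and

$$|u(S,A_m)-u(S,\sigma^2I)|\le C\sigma^{-2}|\langle S\rangle-V|.$$

The complementary event has probability at most $2\sigma^{-2}\mathbf E|\langle S\rangle-V|$. ∎

## 5. Main results

Assumptions A1–A4 are in force in Sections 5.1 and 5.2.

**D6** Put $e_n=x_n-\lambda(y_n)$ and $Y_n=\Phi_{-s_n}(y_n)$. Put also

$$r=\min(\alpha/2,\,1-\alpha),\qquad \eta=\tfrac12\big(r+\tfrac\alpha2-\tfrac12\big),\qquad j=\lceil1/r\rceil,\qquad p_*=2^{j+2}.$$

Then $0<\eta\le1/12$, $3\eta\le r$ and $rp_*\ge8$. Only moments of order at most $p_*$ will be used.

**D7** Fix $R\ge1$. An initial datum is *prepared* if $|Y_{n_0}|\le R+1$ and $|e_{n_0}|\le n_0^{-r}$.

**D8** Suppose $b_n\le c/n$ for large $n$, where $0<c\le1$. Then $e^{s_n}=O(n^c)$. We write

$$X\prec X'\quad\text{if}\quad X\le C'n^{Cc}X'.$$

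The constant $C$ depends only on the system, $\alpha$ and $\ell$. The constant $C'$ may also depend on $c$, $\{b_n\}$, $R$ and the initial datum. However, it can be chosen the same for all prepared data. The meaning of "large $n$" never depends on the datum.

Only finitely many exponents $C$ occur below. We take $c$ so small that $Cc<\eta/4$ for all of them.

### 5.1. Faster timescale analysis

**Theorem 5.** *For $2\le p\le p_*$, we have $\|1+|z_n|\|_p\prec1$ and $\|e_n\|_p\prec n^{-r}$.*

**Proof.** Put $u_k=\|1+|y_k|\|_p$ and $v_k=\|e_k\|_p$. Let $k$ be large and $k\le m\le k^+$. Linear growth and Gronwall's inequality give

$$\|1+|z_m|\|_p\le C(u_k+v_k),\qquad\|y_m-y_k\|_p\le C(s_m-s_k)(u_k+v_k).$$

Also, $s_m-s_k\le(T+1)b_k/a_k\le Ck^{-r}$.

Let $\varphi(e)=h(\lambda(y_k)+e,y_k)$. With superscripts denoting components,

$$e_m-e_k-\sum_{i=k}^{m-1}a_i\varphi(e_i)=\sum_{i=k}^{m-1}a_i\big[h(z_i)-\varphi(e_i)+\xi^x_{i+1}\big]-\lambda(y_m)+\lambda(y_k).$$

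We have $|h(z_i)-\varphi(e_i)|\le C|y_i-y_k|$. Lemma 3 bounds the noise sum by $C\sqrt{a_k}(u_k+v_k)$. The right side thus has norm at most $Ck^{-r}(u_k+v_k)$. By Lemma 2, for some constant $C_1$,

$$u_{k^+}\le u_k+C_1(s_{k^+}-s_k)(u_k+v_k),\qquad v_{k^+}\le\tfrac12v_k+C_1k^{-r}(u_k+v_k).$$

Put $w_k=\max(u_k,\,k^rv_k/(8C_1))$. For large $k$ we have $v_k\le w_k$ and $(k^+/k)^r\le4/3$. Hence

$$w_{k^+}\le e^{2C_1(s_{k^+}-s_k)}w_k.$$

Iterating proves both bounds at the endpoints of successive windows. The estimates within a window extend them to all indices. The finitely many early steps affect only $C'$. For prepared data $w_{n_0}\le C'e^{Cs_{n_0}}$, which gives the uniformity stated in D8. ∎

**Remark.** The theorem allows the iterates to grow like a small power of $n$. The tracking error decays fast enough to absorb that growth. This is why boundedness need not be established first.

### 5.2. Slower timescale analysis

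We first identify the orbit that the scheme follows.

**Lemma 6.** *There is a random vector $Y$ with $\|Y_n-Y\|_p\prec n^{-r}$ for $2\le p\le p_*$. Almost surely,*

$$Y_n\to Y,\qquad y_n-\Phi_{s_n}(Y)\to0,\qquad e_n\to0.$$

**Proof.** Let $n\le m\le2n$. Since $|g(z_k)-f(y_k)|\le C|e_k|$, Theorem 5 and Lemma 3 give

$$\Big\|y_m-y_n-\sum_{k=n}^{m-1}b_kf(y_k)\Big\|_p\prec n^{-r}.$$

For large $n$ we have $s_m-s_n\le1$, and the Euler error of (2) over this interval is at most $Cb_n(1+|y_n|)$. Gronwall's inequality gives $\|y_m-\Phi_{s_m-s_n}(y_n)\|_p\prec n^{-r}$. Applying $\Phi_{-s_m}$, we get $\|Y_m-Y_n\|_p\prec n^{-r}$.

Summing over dyadic intervals produces $Y$ and the stated bound. The $p_*$-th moments of $|Y_n-Y|$, $|y_n-\Phi_{s_n}(Y)|$ and $|e_n|$ are summable in $n$, which proves the almost sure limits. ∎

We call $Y$ the *phase*. The proofs of Theorem 5 and Lemma 6 remain valid, with the same constants, if the noise is switched off from some deterministic time on. We compare the scheme with this noise-free continuation.

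**D9** Fix a large $n$, and put $N=n^j$ and $\Omega_n=\{|Y_n|\le R+1\}$. For $n\le k\le N$, let $z'_k$ solve (1) with $(H,G)$ replaced by $F$ and with $z'_n=z_n$. Put

$$\hat Y_n=\Phi_{-s_N}(y'_N).$$

This is a continuous function of $z_n$, and $\|\hat Y_n-Y_n\|_p\prec n^{-r}$.

**D10** Put $\bar y_k=\Phi_{s_k}(Y_n)$, $\bar z_k=(\lambda(\bar y_k),\bar y_k)$ and $J_k=D\Phi_{s_k}(Y_n)$. Put also

$$B_k=b_kJ_{k+1}^{-1}Q(\bar y_k),\qquad S_m=\sum_{k=n}^{m-1}B_kM_{k+1},\qquad V_n=\sum_{k=n}^{N-1}B_k\Gamma(\bar z_k)B_k^\top.$$

Except for $S_m$, all objects in D9 and D10 are $\mathcal F_n$-measurable.

**Lemma 7.** *With all expectations restricted to $\Omega_n$,*

$$\|Y-\hat Y_n-S_N\|_2\prec n^{-1/2-2\eta},\tag{6}$$

$$\mathbf E|\langle S\rangle_N-V_n|\prec n^{-1-r},\qquad\sum_{k=n}^{N-1}\mathbf E|B_kM_{k+1}|^3\prec n^{-2}.\tag{7}$$

**Proof.** All bounds below are uniform over $n\le k\le N$. On $\Omega_n$, the quantities $\bar z_k$, $J_k^{\pm1}$, $Q(\bar y_k)$ and $DF(\bar z_k)$ have deterministic bounds $\prec1$. Their one-step increments have deterministic bounds $\prec b_k$. Moreover, $\sum b_k\prec1$ and $\sum b_k^2\prec n^{-1}$. Theorem 5 and Lemma 6 give

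$$\|z_k-\bar z_k\|_p+\|z'_k-\bar z_k\|_p\prec n^{-r}.\tag{8}$$

Put $\Delta_k=z_k-z'_k$ and $\rho_p=\max_k\|\Delta_k\|_p$. By A1,

$$F(z_k)-F(z'_k)=DF(\bar z_k)\Delta_k+q_k,\qquad |q_k|\le C\big(|z_k-\bar z_k|+|z'_k-\bar z_k|\big)|\Delta_k|.$$

Thus $\|q_k\|_p\prec n^{-r}\rho_{2p}$ for $2\le p\le p_*/2$.

*Step 1: the slower difference.* Subtract the recursions for $z$ and $z'$, and use (5). This gives

$$\Delta^y_{k+1}+\frac{b_k}{a_k}P(\bar y_k)(\Delta^x_{k+1}-\Delta^x_k)=(I+b_kDf(\bar y_k))\Delta^y_k+b_kQ(\bar y_k)(q_k+\xi_{k+1}).$$

By the variational equation,

$$J_{k+1}^{-1}(I+b_kDf(\bar y_k))=J_k^{-1}+O_k,\qquad|O_k|\prec b_k^2.$$

Put $T_k=(b_k/a_k)J_{k+1}^{-1}P(\bar y_k)$. Multiply the preceding recursion by $J_{k+1}^{-1}$ and sum over $n\le k<m$. Since $\Delta_n=0$,

$$J_m^{-1}\Delta_m^y-S_m=\sum B_k(\xi_{k+1}-M_{k+1})+\sum B_kq_k+\sum O_k\Delta_k^y-\sum T_k(\Delta^x_{k+1}-\Delta^x_k).$$

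By Lemma 3 and the monotonicity of $b_k$, the first sum has norm $\prec n^{-\alpha}$. The next two have norm $\prec n^{-r}\rho_{2p}$.

Since $b_k/a_k$ is nonincreasing, $|T_k|\prec n^{-r}$, and the increments of $T_k$ have deterministic bounds whose sum is $\prec n^{-r}$. Summation by parts shows that the last sum has norm $\prec n^{-r}\rho_p$. Therefore

$$\|J_m^{-1}\Delta_m^y-S_m\|_p\prec n^{-\alpha}+n^{-r}\rho_{2p}.\tag{9}$$

Lemma 3 also gives $\|S_m\|_p\prec n^{-1/2}$. Hence $\|\Delta^y_m\|_p\prec n^{-1/2}+n^{-r}\rho_{2p}$.

*Step 2: the faster difference.* On a window starting at $k$, take $\varphi(u)=h_x(\bar z_k)u$. This is admissible in Lemma 2, by Lemma 1. The perturbation of the sequence $\Delta^x$ is

$$\sum_{i=k}^{m-1}a_i\big[(h_x(\bar z_i)-h_x(\bar z_k))\Delta_i^x+h_y(\bar z_i)\Delta_i^y+q_i^x+\xi^x_{i+1}\big].$$

Here $|h_x(\bar z_i)-h_x(\bar z_k)|\prec n^{-r}$. By Step 1 and Lemma 3, the perturbation has norm $\prec n^{-\alpha/2}+n^{-r}\rho_{2p}$. Apply Lemma 2 to successive windows, starting from $\Delta^x_n=0$. Together with Step 1, this gives

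$$\rho_p\prec n^{-\alpha/2}+n^{-r}\rho_{2p}.$$

Use this inequality $j$ times, starting at $p=4$. Since $\rho_{p_*}\prec1$ by (8), we obtain $\rho_4\prec n^{-\alpha/2}$.

*Step 3: the phase.* We have $D\Phi_{-s_N}(\bar y_N)=J_N^{-1}$. Lemma 1 and (8) therefore give

$$\|Y_N-\hat Y_n-J_N^{-1}\Delta_N^y\|_2\prec n^{-r}\rho_4.$$

Also $\|Y-Y_N\|_2\prec N^{-r}\le n^{-1}$. Combining these bounds with (9) proves (6), because $\alpha\ge r+\alpha/2=1/2+2\eta$.

*Step 4: the covariance.* By A2, $\langle S\rangle_N-V_n$ is the sum over $k$ of $B_k(\cdot)B_k^\top$ applied to the three terms

$$\Gamma(z_k)-\Gamma(\bar z_k),\qquad \hat U(z_k,W_k)-\hat U(z_k,W_{k+1}),\qquad \hat U(z_k,W_{k+1})-\mathbf E[\hat U(z_k,W_{k+1})\mid\mathcal F_k].$$

By (8), the first contributes $\prec n^{-1-r}$ in $L^1$. Summation by parts, as in Lemma 3, shows that the second contributes $\prec b_n^2+\sum a_kb_k^2\prec n^{-1-\alpha}$. The third is a martingale difference and contributes $\prec(\sum b_k^4)^{1/2}\prec n^{-3/2}$. Finally, the sum of third moments is $\prec\sum b_k^3\prec n^{-2}$. ∎

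**D11** Put $E_n=\{\operatorname{dist}(Y_n,\mathcal E_R)\le n^{-r/2}\}$ and $\sigma_n=n^{-1/2-\eta}$. Note that $E_n\subset\Omega_n$.

The next lemma shows that the phase looks Gaussian even at a resolution much finer than its conditional standard deviation.

**Lemma 8.** *For large $n$, we have $|V_n|\prec n^{-1}$ and $|V_n^{-1}|\prec n$ on $E_n$. For every event $A\in\mathcal F_n$ with $A\subset E_n$, and for $\sigma\in\{\sigma_n,\sigma_{2n}\}$,*

$$\big\|\mathbf P(Y+\sigma Z\in\cdot\,,A)-\mathbf E[1_A\,\mathcal N(\hat Y_n,V_n)]\big\|_{TV}\le C'n^{-\eta/2}.\tag{10}$$

**Proof.** The bound on $|V_n|$ follows from $\sum b_k^2\prec n^{-1}$. For the inverse, note that

$$V_n\succeq b_{2n}\sum_{k=n}^{2n-1}b_kJ_{k+1}^{-1}\Lambda(\bar y_k)J_{k+1}^{-\top}.$$

Choose $y\in\mathcal E_R$ with $|y-Y_n|\le n^{-r/2}$. On $\{|y|\le R+1,\ 0\le u\le s_{2n}\}$, the factors in the integrand of (4) are bounded and Lipschitz in $(y,u)$, with constants $\prec1$. The last sum therefore differs by $\prec n^{-r/2}$ from the integral in (4) with $s=s_n$ and $\tau=s_{2n}-s_n$.

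By A3, $n^{-o(1)}\le\tau\le1$. The lower bound in (4) thus dominates the error, and

$$V_n\succeq(2R)^{-1}b_{2n}\tau^\ell e^{-\ell s_n}I.$$

This gives $|V_n^{-1}|\prec n$.

For $|\psi|\le1$, the function $\mathbf E\psi(\cdot+\sigma Z)$ has Lipschitz constant at most $C/\sigma$. Use (6) to replace $Y$ by $\hat Y_n+S_N$. Then apply Lemma 4 conditionally on $\mathcal F_n$, and use (7). The left side of (10) is

$$\prec\sigma^{-1}n^{-1/2-2\eta}+\sigma^{-2}n^{-1-r}+\sigma^{-3}n^{-2}+\sigma^2n\prec n^{-\eta}.\qquad∎$$

**Theorem 9.** *Fix a system satisfying A1, A2 and A4, and fix $\alpha$ and $\ell$. There is $c_0>0$ such that the following hold whenever A3 holds and $\limsup nb_n<c_0$.*

1. *For every initial datum, $Y=\lim\Phi_{-s_n}(y_n)$ exists, $y_n-\Phi_{s_n}(Y)\to0$ and $x_n-\lambda(y_n)\to0$, almost surely.*
2. *If $\mathcal B$ is a Borel set of excited points of Lebesgue measure zero, then $\mathbf P(Y\in\mathcal B)=0$ for every initial datum.*
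3. *If $\mathcal B$ is a Borel set of excited points of positive Lebesgue measure, then for every large $n_0$ there is a nonempty open set of points $z_{n_0}$ from which, whatever $W_{n_0}$ is,*
$$\mathbf P\big(Y\in\mathcal B,\ \sup\nolimits_k|e_k|\le1\big)>0.$$

*In particular, if A3 holds with $nb_n\to0$, these conclusions hold for every such system and every $\ell$.*

**Proof.** Let $c_0$ be the small constant chosen in D8. Part 1 is Lemma 6.

*Part 2.* Fix $R$ and a large $n$. For $i\ge0$, put $k_i=2^in$ and $I_i=E_{k_0}\cap\dots\cap E_{k_i}$. Let $\phi_i$ and $\phi_i'$ be the respective densities of

$$\mathbf P(Y+\sigma_{k_i}Z\in\cdot\,,I_i)\qquad\text{and}\qquad\mathbf P(Y+\sigma_{k_{i+1}}Z\in\cdot\,,I_i).$$

Lemma 8 at time $k_i$ compares both with the same measure. Hence

$$\int|\phi_i'-\phi_i|\le C'k_i^{-\eta/2}.\tag{11}$$

Since $I_{i+1}\subset I_i$, we have $\phi_{i+1}\le\phi_i'$. Every $\phi_i$ is therefore bounded by the integrable function

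$$\phi_*=\phi_0+\sum_{i\ge0}|\phi_i'-\phi_i|.$$

Put $I_\infty=\bigcap I_i$. For continuous $\psi\ge0$ with compact support,

$$\mathbf E[1_{I_\infty}\psi(Y)]=\lim_i\mathbf E[1_{I_i}\psi(Y+\sigma_{k_i}Z)]\le\int\psi\phi_*.$$

Thus $\mathbf P(Y\in\cdot\,,I_\infty)$ is absolutely continuous. By Lemma 6 and Markov's inequality,

$$\mathbf P(Y\in\mathcal E_R,\ I_\infty^c)\le\sum_i\mathbf P\big(|Y_{k_i}-Y|>k_i^{-r/2}\big)\le C'n^{-\eta/2}.$$

Letting $n\to\infty$ gives $\mathbf P(Y\in\mathcal B\cap\mathcal E_R)=0$. Now let $R\to\infty$.

*Part 3.* By inner regularity, we may assume that $\mathcal B$ is a compact subset of some $\mathcal E_R$. Keep the notation of Part 2.

On $I_i\setminus I_{i+1}$, the point $Y+\sigma_{k_{i+1}}Z$ can lie in $\mathcal B$ only if

$$|Y-Y_{k_{i+1}}|+\sigma_{k_{i+1}}|Z|>k_{i+1}^{-r/2}.$$

This has probability at most $C'k_i^{-\eta/2}$. Together with (11), it gives

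$$\int_{\mathcal B}\phi_{i+1}\ge\int_{\mathcal B}\phi_i-C'k_i^{-\eta/2}.$$

Since $\mathcal B$ is closed, $\mathbf P(Y\in\mathcal B)\ge\limsup_i\int_{\mathcal B}\phi_i$. Summing over $i$ and using (10), we obtain

$$\mathbf P(Y\in\mathcal B)\ge\mathbf E\big[1_{E_n}\mathcal N(\hat Y_n,V_n)(\mathcal B)\big]-C'n^{-\eta/2}.\tag{12}$$

Let $y^*\in\mathcal B$ be a Lebesgue density point. Start the scheme at time $n_0=n$, with $Y_n=y$ and $e_n=e$, where

$$|y-y^*|\le n^{-r/2},\qquad|e|\le n^{-r}.$$

These data are prepared, so the constants are uniform in $n$. The event $E_n$ is certain. The vector $\hat Y_n=\hat Y_n(y,e)$ is deterministic and continuous in $(y,e)$, and it does not depend on $W_n$. For large $n$, it is within $\frac12n^{-r/2}$ of $y$.

Apply Brouwer's theorem to the map $y\mapsto y^*+y-\hat Y_n(y,0)$. It gives an interior point of the ball at which $\hat Y_n(y,0)=y^*$. Hence $|\hat Y_n-y^*|<1/n$ on a nonempty open set of these starting points.

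For such a starting point, let $v_-$ and $v_+$ be the extreme eigenvalues of $V_n$. By Lemma 8, $\sqrt{v_-}$ exceeds $1/n$ for large $n$ and tends to zero. The set $\mathcal B$ then fills at least half of the ball of radius $\sqrt{v_-}$ around $y^*$. On that ball, the density of $\mathcal N(\hat Y_n,V_n)$ is at least $e^{-2}(2\pi v_+)^{-d_2/2}$. Therefore

$$\mathcal N(\hat Y_n,V_n)(\mathcal B)\ge C^{-1}(v_-/v_+)^{d_2/2}\ge n^{-\eta/4}/C'.$$

For large $n$, this dominates the error in (12). It also dominates

$$\mathbf P\big(\sup\nolimits_{k\ge n}|e_k|>1\big)\le\sum_{k\ge n}\mathbf E|e_k|^{p_*}\le C'/n.\qquad∎$$

The *basin* of a compact set consists of the points whose orbits converge to it. The *basin* of a probability measure consists of the points whose time averages converge weakly to it.

**Corollary 10.** *Assume the hypotheses of Theorem 9.*

1. *Suppose every point with an unbounded forward orbit is excited. Then $\sup_n|z_n|<\infty$ almost surely for every initial datum if and only if Lebesgue-almost every forward orbit of (2) is bounded.*
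2. *Let $\mathcal K$ be any compact set on which $\Lambda$ is positive definite. Then $\operatorname{dist}(y_n,\mathcal K)\to0$ has positive probability for some initial datum if and only if the basin of $\mathcal K$ has positive Lebesgue measure.*
3. *Suppose every point is excited, and the basins of probability measures $\mu_1,\mu_2,\dots$ cover almost every point. Then $s_n^{-1}\sum_{n_0\le k<n}b_k\delta_{y_k}$ converges weakly to one of them, almost surely.*
4. *Suppose every point is excited. If, for a given initial datum, $z_n$ has full support for infinitely many $n$, then the law of $Y$ is equivalent to Lebesgue measure.*

**Proof.** We have $s_n\to\infty$ and $s_{n+1}-s_n\to0$. By Theorem 9(1), $z_n$ is bounded exactly when the orbit of $Y$ is bounded. Likewise, $y_n$ converges to $\mathcal K$ exactly when that orbit does. For a continuous function with compact support, the averages along $y_n$ and along the orbit differ by $o(1)$.

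Assertions 1–3 now follow from Theorem 9(2) and (3). For assertion 2, note that every point in the basin of $\mathcal K$ is excited. For assertion 4, the scheme enters the open set of Theorem 9(3) with positive probability, and we apply the Markov property of $(z_n,W_n)$. ∎

**Remark.** Assertion 2 says that the relevant notion of attractor is the measure-theoretic one of Milnor (1985). It needs no information about the dynamics on $\mathcal K$.

When all points are excited, the conditions in assertions 1–3 involve only $f$. A nested loop that solves its inner problem exactly is a special case of (1), with a dummy faster variable. The two timescale scheme and the nested loop therefore obey the same criteria.

**Remark.** In example (3), $\lambda(y)=y$, $f(y)=y^2/\sqrt{1+|y|^2}$ and $\Lambda=Df\,Df^\top$. The orbits are time changes of $y/(1-ty)$. They tend to zero unless $y$ is real and positive. Along the positive axis $Df\to\operatorname{diag}(1,2)$, so the escaping orbits are excited. Theorem 9 gives $z_n\to0$ almost surely, as claimed in Section 1.

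### 5.3. The restriction on the slower steps

The next result shows that no fixed positive gain works for all systems.

**Proposition 11.** *Let $1/2<\alpha<1$ and $b_n=c/n$, with any $c>0$. There is a system satisfying A1–A4 in which every point is excited and every forward orbit of (2) is bounded, but $|y_n|\to\infty$ with positive probability for some initial datum.*

**Proof.** Put $\mu=4/c$. We construct a smooth function $w:\mathbf R\to[-1,1]$, with bounded derivatives, such that every solution of

$$\frac{dq}{dp}=\Psi(p,q):=\mu w(p)\tanh q-\frac1{\cosh(\mu p/2)}\tag{13}$$

that starts above $-1$ reaches $-1$.

Set $w=1$ up to $\tau_1=1$. Given $\tau_i\ge i$, lower $w$ to $-1$ on $[\tau_i,\tau_i+1]$, using a fixed smooth profile. Let $q^*$ be the largest of the solutions that meet $[-i,i]^2$.

Keep $w=-1$ until $q^*<0$. This must happen. Otherwise $q^*$ decreases to zero, so eventually $\tanh q^*\ge q^*/2$ and $(e^{\mu p/2}q^*)'\le-1$, a contradiction.

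Once negative, $q^*$ stays negative. Raise $w$ to $1$ over a unit interval, again with a fixed profile, and keep it there until $q^*\le-1$. Call this point $\tau_{i+1}$. Since solutions are ordered, the construction has the required property.

Let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $(-\infty,-1]$ and $\chi=1$ on $[0,\infty)$. For $y=(p,q)$, put

$$f(y)=\chi(q)\,(1,\Psi(p,q)),\qquad h(x,y)=p-x,\qquad g(x,y)=f(y)+(0,\,p-x).$$

Nonconstant orbits follow solutions of (13) and cannot cross $q=-1$. All forward orbits are therefore bounded. Add independent fair noise $\pm\frac12$ to each slower coordinate, and none to the faster one. Then $\Lambda=I/4$.

Put $\epsilon_k=b_k/a_k=ck^{\alpha-1}$ and $l_k=p_k-x_k$. Start at a large $n_0$, with $p_{n_0}=s_{n_0}/2$ and $q_{n_0}=l_{n_0}=1$. As long as $q_k\ge0$,

$$p_{k+1}\ge p_k+b_k/2,\qquad l_{k+1}\ge(1-a_k)l_k+b_k/2.$$

Thus $l_k\ge\epsilon_k/2$ and $p_k\ge(c/2)\log k$. In particular, $1/\cosh(\mu p_k/2)\le2/k$.

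Let $R_k=\sum_{i\ge k}b_i\xi^q_{i+1}$. By Hoeffding's inequality, with probability at least $1/2$ we have $|R_k|\le k^{-1/2}\log k=o(\epsilon_k)$ for all $k\ge n_0$. On that event, and as long as $q_k\ge0$, the variable $\tilde q_k=q_k+R_k$ satisfies

$$\tilde q_{k+1}\ge(1-\mu b_k)\tilde q_k+b_k\epsilon_k/4.$$

By induction, $\tilde q_k\ge\epsilon_k/(4\mu)$ and $q_k\ge0$ for all $k\ge n_0$. Hence $p_k\to\infty$. ∎

## 6. An application in reinforcement learning

Bhatnagar, Sutton, Ghavamzadeh, and Lee (2009) keep the actor of their average cost algorithm bounded by projection. Lakshminarayanan and Bhatnagar (2017) replace the projection by a quadratic penalty and assume independent stationary samples. Without the penalty, their rescaled slower field is zero, so their criterion does not apply. We treat the algorithm with neither device, along a single trajectory.

Consider a finite Markov decision process with states $i$, actions $u$ and costs $k(i,u)$. The Gibbs policy is $\pi^\theta(i,u)\propto\exp(\theta^\top\phi_{iu})$. Its score is $\psi^\theta_{iu}=\nabla_\theta\log\pi^\theta(i,u)$, and its average cost is $J(\theta)$. The critic uses features $\gamma_i$.

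**B1** Every deterministic stationary policy gives an irreducible chain.

**B2** No $v\ne0$ makes $v^\top\gamma_i$ constant in $i$. No $\theta\ne0$ makes $\theta^\top\phi_{iu}$ independent of $u$ at every state.

**B3** The observed cost is $k_n=k(i_n,u_n)+\zeta_n$. The errors $\zeta_n$ are i.i.d. and bounded, with mean zero and variance $\varsigma^2>0$. Each is independent of the past and of the current transition.

**Algorithm 1.** Draw $u_n\sim\pi^{\theta_n}(i_n,\cdot)$, observe $k_n$ and $i_{n+1}$, and set

$$\begin{aligned}
\delta_n&=k_n-\hat J_n+v_n^\top(\gamma_{i_{n+1}}-\gamma_{i_n}),\\
\hat J_{n+1}&=\hat J_n+a_n(k_n-\hat J_n),\\
v_{n+1}&=v_n+a_n\delta_n\gamma_{i_n},\\
\theta_{n+1}&=\theta_n-b_n\delta_n\psi^{\theta_n}_{i_nu_n}.
\end{aligned}$$

Here $x=(\hat J,v)$ and $y=\theta$. The reduced field is $f(\theta)=-\mathbf E_\theta[\delta\psi]$, where the expectation is stationary and the critic is at its equilibrium.

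Call the critic *exact* if every differential cost function lies in the span of its features and the constants. In that case the policy gradient formula gives $f=-\nabla J$ (Bhatnagar et al., 2009).

**Proposition 12.** *Assume B1–B3 and A3, with $nb_n\to0$. For every initial datum, the critic is almost surely bounded and $\theta_n-\Phi_{s_n}(Y)\to0$ almost surely, where $Y$ has a density. Moreover:*

1. *Algorithm 1 is almost surely stable for every initial datum if and only if almost every forward orbit of $\dot\theta=f(\theta)$ is bounded.*
2. *With an exact critic, $J(\theta_n)\to\inf J$ almost surely for every initial datum if and only if $J$ tends to $\inf J$ along the gradient flow from almost every starting point.*

**Proof.** *Boundedness of the critic.* Fix a target state. Starting from it, repeatedly add the states from which every action reaches the current set with positive probability. If this process stopped before exhausting the states, some deterministic policy would have a closed proper subset, contradicting B1. Hence there is an $m$ such that, whatever the past, all states are visited in the next $m$ steps with probability bounded away from zero.

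The sequence $\hat J_n$ is bounded, since it is updated by convex combinations with bounded costs. Put $L_n=|v_n|^2-a_n(v_n^\top\gamma_{i_n})^2$, which is comparable to $|v_n|^2$ for large $n$. We use the identity $2s(t-s)=t^2-s^2-(t-s)^2$, in the spirit of Schapire and Warmuth (1996). Since $a_n-a_{n+1}\le a_n^2$, it gives

$$L_{n+1}-L_n\le-a_n\big(v_n^\top(\gamma_{i_{n+1}}-\gamma_{i_n})\big)^2+Ca_n|v_n|+Ca_n^2(1+|v_n|^2).$$

Over $m$ steps, $v$ changes by $O(a_n(1+|v_n|))$. If all states are visited during these steps, B2 gives

$$\sum_{k=n}^{n+m-1}\big(v_n^\top(\gamma_{i_{k+1}}-\gamma_{i_k})\big)^2\ge|v_n|^2/C.$$

Thus, for some $L_*$ and all large $n$, we have $\mathbf E[L_{n+m}-L_n\mid\mathcal F_n]\le0$ on $\{L_n\ge L_*\}$. Also $|L_{n+m}-L_n|\le Ca_n(1+L_n)$. Therefore $X_n=1+((L_n-L_*)^+)^2$ satisfies

$$\mathbf E[X_{n+m}\mid\mathcal F_n]\le(1+Ca_n^2)X_n.$$

Since $\sum a_n^2<\infty$, the supermartingale convergence theorem shows that $v_n$ is almost surely bounded.

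*Verification of A1, A2 and A4.* By B1, every randomized stationary policy is irreducible. Its stationary law and fundamental matrix are smooth functions on the compact set of policies. The maps $\theta\mapsto\pi^\theta$ and $\theta\mapsto\psi^\theta$ are bounded, with bounded derivatives of all orders.

The field $h$ is affine in $x$. Its matrix is block triangular, with diagonal blocks $-1$ and $A_\theta$, where

$$v^\top A_\theta v=-\tfrac12\mathbf E_\theta\big(v^\top(\gamma_{i'}-\gamma_i)\big)^2\le-|v|^2/C.$$

The bound is uniform in $\theta$, by B2 and compactness. The whole matrix is thus uniformly negative definite in an inner product that gives $\hat J$ a large weight. The equilibrium $\lambda(\theta)$ is bounded, with bounded derivatives.

Let $\chi(x)\in[0,1]$ be a smooth cutoff with compact support, equal to one on a ball around the origin of radius greater than $1+\sup|\lambda|$. Replace $(H,G)$ by

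$$\big(\chi H-(1-\chi)(x-\lambda(\theta)),\ \chi G\big).$$

The modified scheme has the same reduced field and satisfies A1 and A4. Take $W_{n+1}=(i_n,u_n,\zeta_n,i_{n+1})$. Solving the finite-state Poisson equations for the conditional mean and covariance gives $U$, $\hat U$ and $\Gamma$. They are bounded and Lipschitz, so A2 holds.

*Excitation.* At $x=\lambda(\theta)$, the cost error contributes the term $\zeta\,(1,\gamma_i,-\psi_{iu})$ to $M$. This term is uncorrelated with the rest of $M$. Multiplying by $Q$ turns it into $\zeta\,(P(1,\gamma_i)-\psi_{iu})$. Since $\psi_{iu}$ has mean zero given $i$,

$$\Lambda(\theta)\succeq\varsigma^2\,\mathbf E_\theta[\psi\psi^\top]\succeq e^{-C(1+|\theta|)}I.$$

The last step uses B2, the uniform positivity of the stationary laws, and the bound $\pi^\theta(i,u)\ge e^{-C(1+|\theta|)}$. As $f$ is bounded, $|\Phi_s(\theta)|\le|\theta|+Cs$. Every point is therefore excited for a large enough $\ell$.

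*Conclusion.* Theorem 9 applies to each modified scheme. Almost every path of Algorithm 1 coincides with the modified path for a large enough integer cutoff radius. This gives the phase and its absolute continuity.

The event in Theorem 9(3) keeps $x_n$ in the region where $\chi=1$, so that conclusion also holds for Algorithm 1. Assertions 1 and 2 now follow by taking $\mathcal B$ to be the set of points whose orbits fail the property in question. For assertion 2, we also use that $J$ is Lipschitz. ∎

## 7. Conclusions

Under A1–A4 and with small slower steps, a two timescale scheme selects one orbit of its reduced ODE. Among excited orbits, the sets that it avoids from all initial data are exactly the Lebesgue null sets. Stability is then equivalent to boundedness of almost every orbit, provided that the unbounded orbits are excited.

The theorem does not cover slower steps $n^{-\beta}$ with $\beta<1$, or faster ODEs with several attractors. Proposition 11 shows that the criterion can already fail for steps $c/n$. We have not determined the largest admissible gain for a given system.
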